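# THE LOCAL COMPLEXITY OF SUBSPACE METHODS FOR LARGE BOUND-CONSTRAINED NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of halving the residual of a bound-constrained nonlinear system from a point where Newton's method is already fast. The methods considered evaluate the system only at feasible points, and access the Jacobian through products and exact solves with it and its transpose. Let $\kappa$ bound the ratio of the extreme singular values of the Jacobian on the box, and let $h\le1/16$ be the affine contravariant Kantorovich number. Then $\Theta(\min\{n,1+\kappa h\})$ operations are necessary and sufficient, with or without randomization. The same holds for Lipschitz Jacobians if the method discards every point where the residual exceeds its initial value. For the subspace trust-region method of Bellavia and Morini, with exact Newton steps and an inactive trust-region constraint, convergence is quadratic from the start if $\kappa h$ is small. If $\kappa h\ge1000$, it can stall arbitrarily long on problems in three variables.

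**Key words.** bound-constrained nonlinear systems, subspace trust-region methods, projected Newton step, lower complexity bounds.

**1. Introduction.** Nonlinear models often have a meaning only when their variables lie in given ranges. This leads to the problem

$$(1.1)\qquad F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n:\ l\le x\le u\},$$

where $F$ has values in $\mathbb R^n$ and is continuously differentiable on an open set containing $\Omega$. Some bounds may be infinite.

Several trust-region methods keep the iterates in $\Omega$ by projecting a Newton-like step onto the box and combining it with a scaled gradient step [2, 3, 4, 5]. For large problems, Bellavia and Morini [4] proposed the SIATR method, which solves the trust-region problem in a small subspace and needs only products with the Jacobian and its transpose. They proved that convergence to a nonsingular solution is quadratic for suitable forcing terms, under one further condition if the trust-region is elliptical [4, Theorem 4.3]. Asymptotically, then, the bounds cost nothing.

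However, the neighbourhood in their proof shrinks as the condition number $\kappa$ of the Jacobian grows. Without bounds this does not happen: one Newton step halves the residual as soon as the Kantorovich number $h$ is below an absolute constant [10]. The difference matters for discretized problems, where $\kappa$ grows under refinement. One may ask whether a better analysis, subspace or projection would remove it.

The lower bounds known to us do not answer this question. For linear systems, Dereziński, Epperly and Meyer [9] prove that $\Omega(\kappa\log(1/\varepsilon))$ products with the matrix and its transpose are needed in high dimension, sharpening [6]. These problems are settled by a single solve. Yudin and Gasnikov [18] give lower bounds on the linearizations needed for unconstrained nonlinear systems; their bound for nondegenerate systems concerns the phase before fast convergence starts. Papadopoulos and Hintermüller [14] study the growth of iteration counts under refinement for one family of methods, the primal-dual active set strategies.

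In this paper we show that the dependence on $\kappa$ is unavoidable, and we find its exact order. We consider all methods that evaluate $F$ in $\Omega$ and use the Jacobian only through products and exact solves, including transposed ones. For $h\le1/16$ our results are the following.

- Under an affine contravariant smoothness condition, halving the residual takes $\Theta(\min\{n,1+\kappa h\})$ operations. Without bounds, one solve and one evaluation suffice.
- Under the Lipschitz condition used in [4], the same holds for methods that discard all points where $\|F\|$ exceeds its initial value. If $\|F\|$ may grow by a factor $M$, then $\kappa h$ is replaced by $\kappa h/M$, up to an additive term of order $\log\log\kappa$.
- A feasible step built from $N$ operations with one Jacobian, $2\le N\le\min\{\kappa,n/27\}$, reduces the residual at best by a factor $\Theta(\min\{1,\kappa h/N\})$ in the worst case.

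The lower bounds hold for randomized methods, and the upper bounds are attained by deterministic ones. The hard problems have a unique stationary point, which is an interior solution, and GMRES solves all their Newton equations in at most three iterations. We have not optimized the constants. The lower bounds do not cover methods that read the entries of the Jacobian or solve systems with arbitrary diagonal shifts. In fact, one full-space elliptical trust-region step halves the residual of our hard problems, so they separate subspace methods from full-space ones.

In §2 we define the problems and the methods. In §3 we prove the upper bounds and in §4 the lower bounds. In §5 we apply the results to the SIATR method and show that its behaviour changes when $\kappa h$ is of order one.

**1.1. Notation.** Norms are Euclidean. We write $F_k=F(x_k)$, $F'_k=F'(x_k)$ and $f=\frac12\|F\|^2$. The $i$-th component of $x$ is $(x)_i$, and $e_i$ is the $i$-th coordinate vector. The projection onto a closed convex set $C$ is $P_C$. A random subspace of a Euclidean space is *uniform* if its law is invariant under the orthogonal group of that space. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

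**2. Preliminaries.** Throughout, $\kappa\ge2$ and $0<h\le1/16$. A problem is a triple $(F,\Omega,x_0)$ with $x_0\in\Omega$ and $F_0\ne0$. It belongs to the class $\mathcal C=\mathcal C(n,\kappa,h)$ if the following hold for some $\sigma,\omega>0$.

Assumption 1: $\sigma\|p\|\le\|F'(x)p\|\le\kappa\sigma\|p\|$ for all $x\in\Omega$, $p\in\mathbb R^n$.

Assumption 2: $\|F(y)-F(x)-F'(x)(y-x)\|\le\frac\omega2\|F'(x)(y-x)\|^2$ for all $x,y\in\Omega$.

Assumption 3: $\omega\|F_0\|\le h$, and (1.1) has a solution $x^*$ with $\omega\|F'_0(x_0-x^*)\|<1$.

Assumption 2 is the integrated form of the affine contravariant Lipschitz condition of [10]. Given Assumption 1, it follows from

Assumption 2′: $F'$ is Lipschitz continuous on $\Omega$ with constant $\omega\sigma^2$.

The problems satisfying Assumptions 1, 2′ and 3 form the subclass $\mathcal L=\mathcal L(n,\kappa,h)$.

A *method* receives $\Omega,x_0,F_0,\sigma,\omega,\kappa,h$ and performs *operations* of two kinds:

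- it evaluates $F$ at a point of $\Omega$;
- it applies one of $J$, $J^T$, $J^{-1}$, $J^{-T}$, $(J^TJ+tI)^{-1}$, $t\ge0$, to a vector, where $J$ is the Jacobian at $x_0$ or at a point already evaluated.

Each choice may be any measurable function of the earlier answers and of random numbers. All other computation is free.

Let $M\ge1$. A method is *$M$-monotone* if, on evaluating a point with $\|F(x)\|>M\|F_0\|$, it learns only that this inequality holds and cannot use the Jacobian there. A *one-step method* with $N$ operations performs $N-1$ operations with $F'_0$ and then evaluates $F$ at one point $x_1\in\Omega$. Without preconditioning, the two implementations in [4, §5] are 1-monotone methods, provided that rejected points are used only to shrink the radius.

We set

$$h_k=\omega\|F_k\|,\qquad \ell_k(x)=\|F_k+F'_k(x-x_k)\|,$$

$$\mathcal N=\{x\in\Omega:\ \omega\|F(x)\|\le1/16,\ \ \omega\|F'(x)(x-x^*)\|<1\}.$$

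Thus $x_0\in\mathcal N$. If $\Omega=\mathbb R^n$, Assumption 2 shows that Newton's method satisfies $h_{k+1}\le h_k^2/2$, whatever the value of $\kappa$.

LEMMA 2.1. *Consider a problem in $\mathcal C$ and let $x_k\in\mathcal N$. Then*

$$(2.1)\qquad \|F'_k(x_k-x^*)\|\le2\|F_k\|,\qquad \ell_k(x^*)\le2h_k\|F_k\|.$$

*If $x\in\Omega$ and $\ell_k(x)\le\|F_k\|$, then*

$$(2.2)\qquad \|F(x)\|\le\ell_k(x)+2h_k\|F_k\|.$$

*If in addition $\|F(x)\|\le\|F_k\|$, then $x\in\mathcal N$.*

*Proof.* Let $a(x)=\omega\|F'(x)(x-x^*)\|$. Assumption 2 with $y=x^*$ gives

$$(2.3)\qquad a(x)-\tfrac12a(x)^2\le\omega\|F(x)\|,\qquad x\in\Omega,$$

and $\omega\ell_k(x^*)\le a(x_k)^2/2$. Since $a(x_k)<1$, we get $a(x_k)\le2h_k$, and (2.1) follows.

If $\ell_k(x)\le\|F_k\|$, then $\|F'_k(x-x_k)\|\le2\|F_k\|$, and Assumption 2 gives (2.2). By convexity of $\ell_k$, (2.2) applies on the whole segment from $x_k$ to $x$. Hence $\omega\|F\|<1/2$ there, and (2.3) shows that $a\ne1$ on the segment. By continuity $a(x)<1$. □

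**3. A method with accelerated projection.** The projected Newton point is close to $x^*$, but its residual may be large. We use it to start an accelerated projected gradient iteration for the model. The iteration is the variant of Nesterov's method [13] studied in [1, 17], and the estimate (3.3) below is the standard one. Accelerated inner iterations for constrained least-squares models are also used in [12].

ALGORITHM I. REFINING THE PROJECTED NEWTON POINT.

Input parameters: $x_k\in\Omega$, $\Lambda=\kappa^2\sigma^2$, $\varphi=\frac12\ell_k^2$.

1. Set $y_0=z_0=P_\Omega(x_k-F_k'^{-1}F_k)$.
2. For $j=0,1,\dots$
   - 2.1 Set $\theta_j=2/(j+2)$ and $v_j=(1-\theta_j)y_j+\theta_jz_j$.
   - 2.2 Set $z_{j+1}=P_\Omega\big(z_j-\frac{j+1}{2\Lambda}\nabla\varphi(v_j)\big)$.
   - 2.3 Set $y_{j+1}=(1-\theta_j)y_j+\theta_jz_{j+1}$.

Computing $y_j$ takes $2j+1$ operations. If we also compute $\ell_k(y_0),\dots,\ell_k(y_j)$ and $F(y_j)$, the total is $3(j+1)$.

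LEMMA 3.1. *Consider a problem in $\mathcal C$. Let $x_k\in\Omega$ and $\rho_k=\ell_k(x^*)$. Then*

$$(3.1)\qquad \ell_k(y_j)\le\Big(1+\frac{3\kappa}{j+1}\Big)\rho_k,\qquad j\ge0,$$

$$(3.2)\qquad \|y_j-x^*\|\le2\rho_k/\sigma,\qquad 0\le j\le2\kappa.$$

*Proof.* The Newton point lies within $\rho_k/\sigma$ of $x^*$, and so does its projection $z_0$. This gives (3.1) for $j=0$.

Let $\tilde\varphi$ be the linearization of $\varphi$ at $v_j$. The function $\varphi$ is convex, its gradient has Lipschitz constant $\Lambda$, and $y_{j+1}-v_j=\theta_j(z_{j+1}-z_j)$. Therefore

$$\varphi(y_{j+1})\le(1-\theta_j)\varphi(y_j)+\theta_j\Big[\tilde\varphi(z_{j+1})+\frac\Lambda{j+1}\|z_{j+1}-z_j\|^2\Big].$$

The point $z_{j+1}$ minimizes the bracket over $\Omega$. By strong convexity, the bracket is at most

$$\varphi(x^*)+\frac\Lambda{j+1}\big(\|z_j-x^*\|^2-\|z_{j+1}-x^*\|^2\big).$$

Subtracting $\varphi(x^*)$, multiplying by $(j+1)(j+2)$ and summing, we obtain

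$$(3.3)\qquad j(j+1)\big(\varphi(y_j)-\tfrac12\rho_k^2\big)+2\Lambda\|z_j-x^*\|^2\le2\Lambda\|z_0-x^*\|^2\le2\kappa^2\rho_k^2.$$

For $j\ge1$ this yields $\ell_k(y_j)^2\le(1+8\kappa^2/(j+1)^2)\rho_k^2$, hence (3.1). It also yields $\sigma^2\|z_j-x^*\|^2\le(1+j(j+1)/(4\kappa^2))\rho_k^2$. Since $y_j$ is a convex combination of $z_0,\dots,z_j$, (3.2) follows. □

THEOREM 3.1.

(a) *On $\mathcal C$, let $x_{k+1}$ be the first $y_j$ with $\ell_k(y_j)\le\frac14\|F_k\|$. Then $\|F_{k+1}\|\le\frac12\|F_k\|$ for all $k$. For $0<\varepsilon\le1/2$, the bound $\|F_k\|\le\varepsilon\|F_0\|$ is reached within $O(\kappa h+\log\log(4/\varepsilon))$ operations.*

(b) *On $\mathcal L$, let $M\ge1$ and let $x_{k+1}$ be the first $y_j$ with $\ell_k(y_j)\le\frac M2\|F_0\|$. Then $\|F_k\|\le M\|F_0\|$ for all $k$. The bound $\|F_k\|\le\frac12\|F_0\|$ is reached within $O(\kappa h/M+\log\log(4\kappa))$ operations.*

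(c) *On $\mathcal C$, for $2\le N\le\kappa$, there is a one-step method with $N$ operations such that $\|F_1\|\le\min\{1,22\kappa h/N\}\|F_0\|$.*

*Proof.* (a) Let $x_k\in\mathcal N$. By (2.1) and (3.1), the test is met once $j+1\ge48\kappa h_k$. Lemma 2.1 then gives $\|F_{k+1}\|\le\frac38\|F_k\|$ and $x_{k+1}\in\mathcal N$. The iterations with $48\kappa h_k>1$ cost $O(\sum_k\kappa h_k)=O(\kappa h)$ operations in total.

In each later iteration $j=0$, and (2.1), (2.2), (3.1) give $h_{k+1}\le(6\kappa+4)h_k^2\le8\kappa h_k^2$. Since $8\kappa h_k\le1/6$, the first $i$ such iterations multiply the residual by at most $6^{1-2^i}$.

(b) Let $t_k=\omega\sigma\|x_k-x^*\|$. By (2.1), $t_0\le2h_0\le1/8$, and by Assumption 2′, $\omega\rho_k\le t_k^2/2$. Suppose $t_k\le2^{1-k}h_0$. Then $\rho_k\le2h4^{-k}\|F_0\|$, and by (3.1) the test is met with

$$j<16\kappa h4^{-k}/M\le\kappa.$$

Thus (3.2) gives $t_{k+1}\le t_k^2\le t_k/8$, and the induction continues. Moreover,

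$$\|F_{k+1}\|\le\frac M2\|F_0\|+\frac{(t_k+t_{k+1})^2}{2\omega}\le\Big(\frac M2+8h\Big)\|F_0\|\le M\|F_0\|.$$

The first $k$ iterations cost $O(k+\kappa h/M)$ operations, and $\|F_k\|\le\kappa t_k/\omega\le2\kappa\,8^{1-2^k}\|F_0\|$.

(c) If $22\kappa h\ge N$, take $x_1=x_0$. Otherwise take $x_1=y_j$ with $j+1=\lfloor N/2\rfloor\ge N/3$. By (2.1) and (3.1), $\ell_0(x_1)\le(2+18\kappa/N)h\|F_0\|\le\|F_0\|$, and (2.2) completes the proof. □

For $M\ge\kappa$, the method in (b) is the plain projected Newton iteration. Its local analysis through the nonexpansiveness of $P_\Omega$ is well known; see [11] for the Levenberg–Marquardt version.

**4. Complexity analysis.** We now prove the lower bounds. Our problems are affine except near the solution. The affine part has a random eigenspace $V$ for its small eigenvalue, and a feasible point with a small residual must be very close to $V$. If $V$ had one dimension less, such a point would typically not exist. We show that a method cannot detect this missing dimension, and so it cannot find the point.

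We begin with the family of problems. Set

$$\alpha=h/40,\qquad\lambda=\kappa/2,\qquad\psi(\xi)=\big(\max\{0,1-4\|\xi\|^2\}\big)^2.$$

Then $\psi(0)=1$, and $\psi$ vanishes for $\|\xi\|\ge1/2$. Differentiation shows that $\|\nabla\psi\|\le4$ and that $\nabla\psi$ has Lipschitz constant 32.

Given a subspace $V$ and vectors $b,r\in V$ with $\|b\|=1$ and $\|r\|\le\alpha$, define

$$A=P_V+\lambda(I-P_V),\qquad w=b+r,\qquad\hat F(x)=Ax-b,$$

$$(4.1)\qquad F(x)=\hat F(x)-\psi(T(x-w))\,r,\qquad\text{where }T=I\text{ or }T=A.$$

Since $b,r\in V$, for all $x$ we have

$$(4.2)\qquad \min\{\|F(x)\|,\|\hat F(x)\|\}\ge\lambda\operatorname{dist}(x,V),\qquad\|\hat F(x)\|\ge\|x-b\|.$$

LEMMA 4.1. *Let $\Omega$ be a box containing $0$ and $w$. Then $(F,\Omega,0)\in\mathcal C$, with $F_0=-b$, $x^*=w$, $\sigma=1-4\alpha$ and $\omega=h$. If $T=I$, the problem belongs to $\mathcal L$. The only stationary point of $f$ on $\Omega$ is $w$, and the minimal polynomial of every $F'(x)$ has degree at most three.*

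*Proof.* Clearly $F(w)=0$. Since $\|Tw\|=\|w\|>1/2$, we have $F=\hat F$ near $0$, and Assumption 3 holds. Let $\xi=T(x-w)$. Then $F'(x)=A-r\nabla\psi(\xi)^TT$ and $\|Tp\|\le\|Ap\|$, so

$$(1-4\alpha)\|Ap\|\le\|F'(x)p\|\le(1+4\alpha)\|Ap\|.$$

This gives Assumption 1. The left-hand side in Assumption 2 is at most

$$16\alpha\|T(y-x)\|^2\le16\alpha\sigma^{-2}\|F'(x)(y-x)\|^2,$$

and $32\alpha\le h\sigma^2$. So Assumption 2 holds. If $T=I$, then $F'$ has Lipschitz constant $32\alpha$, and Assumption 2′ holds.

Let $s=A(x-w)$. Both $F(x)=s+(1-\psi(\xi))r$ and $F'(x)(x-w)$ lie within $4\alpha\|s\|$ of $s$. Hence $\nabla f(x)^T(x-w)>0$ for $x\ne w$, and such an $x$ is not stationary.

Finally, $J=F'(x)$ maps $\operatorname{span}\{r\}$ into itself and agrees with $A$ modulo this space. Thus $(J-I)(J-\lambda I)$ has its range in $\operatorname{span}\{r\}$, and one more linear factor annihilates it. □

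The next lemma says that a few projections do not reveal the dimension of a random subspace. Its proof uses the technique of conditioning an invariant random matrix on the answers received, as in [6, 9, 15]. The idea of a hard rank test appears in [16].

LEMMA 4.2. *Let $m=9N$ and let $H$ be a Euclidean space of dimension $2m-1$. A randomized procedure chooses $N$ vectors $q\in H$ adaptively and receives $P_Uq$ for each. Consider the law of its record of queries and answers when $U$ is uniform of dimension $m$, and when $U$ is uniform of dimension $m-1$. These two laws have total variation distance at most $1/4$.*

*Proof.* We may fix the random numbers of the procedure. Let $H_j$ be the orthogonal complement in $H$ of the first $j$ queries and answers. Since $P_U^2=P_U$, the action of $P_U$ on $H_j^\perp$ is already known. So we may assume that the next query is a unit vector $q\in H_j$; the original record is a function of the new one.

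We claim that, given the first $j$ answers, $\dim H_j=2m-1-2j$ and $U\cap H_j$ is uniform in $H_j$, of dimension $\dim U-j$. Suppose this holds for some $j<N$. Write

$$P_Uq=Bq+\sqrt{B(1-B)}\,q',$$

where $B=\|P_Uq\|^2$ and $q'\in H_j$ is a unit vector orthogonal to $q$. By invariance, $q'$ is uniform among such vectors and independent of $B$. With $a=(m-1-j)/2$, the law of $B$ is $\mathrm{Beta}(a+\frac12,a)$ if $\dim U=m$, and $\mathrm{Beta}(a,a+\frac12)$ if $\dim U=m-1$.

Almost surely, $\operatorname{span}\{q,q'\}$ is the sum of a line in $U$ and a line orthogonal to $U$. Orthogonal maps of $H_{j+1}$, extended by the identity, leave the record unchanged. This proves the claim for $j+1$.

Thus the conditional laws of the next answer differ only through $B$. The ratio of the two densities is $(B/(1-B))^{1/2}$. With $\Psi$ the digamma function, their Kullback–Leibler divergence is

$$\tfrac12\big(\Psi(a+\tfrac12)-\Psi(a)\big)\le\tfrac12\big(\Psi(a+1)-\Psi(a)\big)=\frac1{2a}\le\frac1{8N}.$$

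By the chain rule, the divergence of the records is at most $1/8$. Pinsker's inequality bounds the total variation distance by the square root of half the divergence [8], which is at most $1/4$. □

We now place $V$ relative to the box. Let $n\ge27N$ and $m=9N$. Define

$$g_i^\pm=(e_{m+i}\pm e_{2m+i})/\sqrt2,\qquad i=1,\dots,m.$$

Let $\vartheta=\arctan(\alpha/(8\sqrt m))$, and set

$$b=\cos\vartheta\,e_1+\sin\vartheta\,g_1^-,\qquad c=\sin\vartheta\,e_1-\cos\vartheta\,g_1^-.$$

Fix $0<\delta\le\alpha/(3000\,m^{3/2})$ and any box with

$$(4.3)\qquad[-2,2]^m\times[-\delta,\delta]^{n-m}\subseteq\Omega\subseteq\mathbb R^m\times[-\delta,\infty)^{n-m}.$$

For instance, $\Omega$ may be a translate of the nonnegative orthant. Finally, let

$$\mu=\frac{\kappa h}{288000\,N},\qquad\mathcal T(V)=\{x\in\Omega:\ (x)_1\ge2/5,\ \ \lambda\operatorname{dist}(x,V)\le\mu\}.$$

LEMMA 4.3. *Consider a randomized procedure that chooses $N$ vectors $q\in\mathbb R^n$ adaptively and receives $P_Vq$ for each. There are a subspace $V\ni b$ and a vector $r\in V$, $\|r\|\le\alpha$, such that*

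- *$w=b+r$ lies in $\operatorname{int}(\Omega)$ and $(w)_1\ge1$;*
- *with probability at least $4/7$, none of the $N$ vectors lies in $\mathcal T(V)$.*

*Proof.* Let

$$Y=\operatorname{span}\{c,e_2,\dots,e_m\},\qquad Z=\operatorname{span}\{c,g_2^-,\dots,g_m^-\},\qquad H=Y+Z.$$

Then $\dim H=2m-1$ and $b\perp H$. We take $V=\operatorname{span}\{b\}+U$, with $U$ uniform in $H$. Since $P_Vq=(b^Tq)b+P_UP_Hq$, Lemma 4.2 applies. Let $\mathcal E$ be the event that some query lies in $\mathcal T(V)$. It is determined by the record.

Almost surely, a uniform $m$-dimensional subspace of $H$ meets $Y$ in a line, and this line is uniform in $Y$. The same holds for $Z$. A coordinate of a uniform unit vector in $\mathbb R^m$ has density at most $\sqrt{m/(2\pi)}$. So in either case a unit vector $\zeta$ on the line satisfies

$$(4.4)\qquad|c^T\zeta|\ge\frac1{8\sqrt m}$$

with probability at least $7/8$.

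First let $\dim U=m-1$. The orthogonal complement of $U$ in $H$ is uniform of dimension $m$. Take $\zeta$ in its intersection with $Z$, and suppose that (4.4) holds. Then $\zeta\perp V$ and

$$\zeta=(c^T\zeta)\sin\vartheta\,e_1+\tilde\zeta,\qquad\tilde\zeta\in\operatorname{span}\{g_1^-,\dots,g_m^-\},\quad\|\tilde\zeta\|\le1.$$

For $x\in\Omega$, the lower bounds in (4.3) give $|x^Tg_i^-|\le|x^Tg_i^+|+\sqrt2\,\delta$. The vectors $g_i^+$ are orthonormal and orthogonal to $V$. Hence

$$|\tilde\zeta^Tx|\le\operatorname{dist}(x,V)+\sqrt{2m}\,\delta.$$

Also $|\zeta^Tx|\le\operatorname{dist}(x,V)$ and $\sin\vartheta\ge\alpha/(9\sqrt m)$. It follows that

$$\frac\alpha{72m}\,(x)_1\le2\operatorname{dist}(x,V)+\sqrt{2m}\,\delta<2\operatorname{dist}(x,V)+\frac\alpha{1800m}.$$

If $(x)_1\ge2/5$, this gives $\lambda\operatorname{dist}(x,V)>\lambda\alpha/(400m)=\mu$. So $\mathcal T(V)$ is empty under (4.4), and $\mathcal E$ has probability at most $1/8$.

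Now let $\dim U=m$. By Lemma 4.2, $\mathcal E$ has probability at most $3/8$. Take $\zeta\in U\cap Y$. Conditionally on (4.4), $\mathcal E$ has probability at most $3/7$. We may therefore fix one $U$ satisfying (4.4) for which this bound holds over the random numbers of the procedure.

Set $r=\tan\vartheta\,\zeta/(c^T\zeta)$. Then $r\in V$ and $\|r\|\le\alpha$. Since $b+\tan\vartheta\,c=e_1/\cos\vartheta$, we have

$$w\in e_1/\cos\vartheta+\operatorname{span}\{e_2,\dots,e_m\}.$$

As $\|w\|<2$, the point $w$ is interior to $\Omega$. □

THEOREM 4.1. *Let $n\ge27N$, let $\Omega$ satisfy (4.3), and let a randomized method be given. In each case below there is a problem $(F,\Omega,0)$ of the form (4.1), in the class indicated, with the following property. With probability at least $4/7$, all points evaluated in the first $N$ operations satisfy*

$$(4.5)\qquad\|F(x)\|>\min\{1/2,\mu\}\,\|F_0\|.$$

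(a) *The method is arbitrary, $\mu\ge1/2$, and the class is $\mathcal C$.*

(b) *The method is $M$-monotone, $\mu\ge M$, and the class is $\mathcal L$.*

(c) *The method is a one-step method with $N$ operations, and the class is $\mathcal L$.*

*Proof.* The input data in Lemma 4.1 do not depend on $V$ or $r$. Give these data to the method, but answer its operations using the affine map $\hat F$. (If the method halts on these answers, let it continue with arbitrary operations.) Every function of $A$ is a known linear combination of $P_V$ and $I$. So each operation is answered by one product with $P_V$, and an evaluation at $x$ uses $P_Vx$.

Take $V$ and $r$ from Lemma 4.3 for this procedure. Define $F$ by (4.1), with $T=A$ in case (a) and $T=I$ otherwise. With probability at least $4/7$, each point $x$ evaluated in the run on $\hat F$ satisfies

$$\text{(i)}\ \ (x)_1<2/5\qquad\text{or}\qquad\text{(ii)}\ \ \lambda\operatorname{dist}(x,V)>\mu.$$

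Under (i), $\|T(x-w)\|>1/2$. So $F=\hat F$ near $x$, and (4.2) gives $\|F(x)\|\ge\cos\vartheta-2/5>1/2$. Under (ii), (4.2) gives $\|F(x)\|>\mu$. Thus (4.5) holds at all these points.

It remains to show that the run on $F$, with the same random numbers, evaluates the same points. Only points satisfying (ii) could give different answers.

In case (a), such a point has $\|A(x-w)\|\ge\lambda\operatorname{dist}(x,V)>1/2$, so again $F=\hat F$ near it. In case (b), (4.2) shows that both $\|F(x)\|$ and $\|\hat F(x)\|$ exceed $M$, so both runs receive the same answer. In case (c), the only evaluation is the last operation. □

We can now state the main result. The *cost of halving* on a class is the least $N$ with the following property: some method, on every problem of the class, evaluates a point with $\|F(x)\|\le\frac12\|F_0\|$ within $N$ operations, with probability at least $1/2$.

THEOREM 4.2. *Let $n\ge1$, $\kappa\ge2$ and $0<h\le1/16$.*

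(a) *The cost of halving on $\mathcal C$ is $\Theta(\min\{n,1+\kappa h\})$.*

(b) *For 1-monotone methods, the cost of halving on $\mathcal L$ is $\Theta(\min\{n,1+\kappa h\})$. For $M$-monotone methods it is*

$$\Omega(\min\{n,1+\kappa h/M\})\qquad\text{and}\qquad O(\min\{n,\kappa h/M+\log\log(4\kappa)\}).$$

(c) *Let $2\le N\le\min\{\kappa,n/27\}$. On either class, the smallest bound on $\|F_1\|/\|F_0\|$ that a one-step method with $N$ operations can ensure with probability at least $1/2$ is $\Theta(\min\{1,\kappa h/N\})$.*

*All upper bounds are attained by deterministic methods.*

*Proof.* At least one operation is always needed. The remaining lower bounds follow from Theorem 4.1, taking in (a) and (b) the largest admissible $N$. The upper bounds that do not involve $n$ follow from Theorem 3.1, whose first method is 1-monotone. Finally, $n$ products determine $F'_0$. After that, the first iteration of that method needs only the evaluation of $F(x_1)$. □

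**5. Applications.** We return to the SIATR method, and first recall the facts we need from [4, §§2–3, (4.1) and Lemma 4.3].

At $x_k\in\operatorname{int}(\Omega)$, the method chooses a subspace of steps on which the model $\frac12\ell_k(x_k+p)^2$ has a minimizer $p_k$ with $\ell_k(x_k+p_k)\le\eta_k\|F_k\|$. The first trust-region tried is $\|G_kp\|\le\bar\Delta_k$, where $\bar\Delta_k\ge\Delta_{\min}>0$. Here $G_k$ is either $I$ or the Coleman–Li matrix $D_k=\operatorname{diag}(v_i^{-1/2})$ [7]. When $\partial_if(x_k)\ne0$, the number $v_i$ is the distance to the bound toward which $-\partial_if(x_k)$ points, or 1 if that bound is infinite. When $\partial_if(x_k)=0$, the nearer bound is used.

If $\|G_kp_k\|\le\bar\Delta_k$, then $p_k$ solves the trust-region problem. The components of $x_k+p_k$ that violate their bounds are moved back into range. This gives a point $\bar x_k\in\Omega$ with

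$$(5.1)\qquad\|\bar x_k-z\|\le\|x_k+p_k-z\|,\qquad z\in\Omega.$$

The Cauchy point $x_k^c$ minimizes the model along $d_k=-D_k^{-2}\nabla f(x_k)$, unless the trust-region or the bounds cut the step short. The trial point is $\bar x_k$ if this point attains a fraction $\beta_1\in(0,1)$ of the model decrease at $x_k^c$. Otherwise it is the point between $\bar x_k$ and $x_k^c$ that attains exactly this fraction. In both cases its model value is at most that of $\bar x_k$. It is accepted if the decrease in $f$ is at least a fraction $\beta_2\in(0,1)$ of the model decrease.

**The region of fast convergence.** The following is a quantitative form of [4, Theorem 4.3].

THEOREM 5.1. *Consider a problem in $\mathcal C$. Suppose that $x_k\in\mathcal N\cap\operatorname{int}(\Omega)$, $\|G_kp_k\|\le\bar\Delta_k$, and*

$$\nu_k:=\kappa(\eta_k+4h_k)\le\sqrt{1-\beta_2}.$$

*Then the first trial point is accepted, $x_{k+1}\in\mathcal N$, and $\|F_{k+1}\|\le\nu_k\|F_k\|$.*

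*Proof.* By (2.1), $\sigma\|x_k+p_k-x^*\|\le(\eta_k+2h_k)\|F_k\|$. By (5.1), the trial point $x$ satisfies

$$\ell_k(x)\le\ell_k(\bar x_k)\le\big(2h_k+\kappa(\eta_k+2h_k)\big)\|F_k\|\le\|F_k\|.$$

Since $\kappa\ge2$, (2.2) gives $\|F(x)\|\le\nu_k\|F_k\|$, and $x\in\mathcal N$. The decrease in $f$ is at least $\beta_2f(x_k)$, while the model decrease is at most $f(x_k)$. So $x$ is accepted. □

In particular, suppose $\eta_k\le h_k$ and the trust-region constraint stays inactive. If $5\kappa h\le\sqrt{1-\beta_2}$, then $h_{k+1}\le5\kappa h_k^2$ from the first iteration on. We now show that once $\kappa h$ exceeds an absolute constant, the number of iterations has no bound in terms of $n$, $\kappa$ and $h$.

THEOREM 5.2. *Let $\kappa h\ge1000$. Fix the parameters of the SIATR method and an integer $K$. There is a problem in $\mathcal L(3,\kappa,h)$, with an interior solution, on which the method with $\eta_k=0$ satisfies*

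$$\|F_k\|>\tfrac12\|F_0\|,\qquad k=0,\dots,K.$$

*This holds for both shapes of the trust-region and for all choices of subspaces and radii. In the first $K$ iterations the trust-region constraint is inactive and every trial point is accepted.*

*Proof.* Let $\gamma=\alpha/3$, $\nu=(1+5\gamma^2)^{-1/2}$ and $a=(-\gamma,1,1)^T$. Use (4.1) with $T=I$ and

$$V=a^\perp,\qquad b=\nu(1,-\gamma,2\gamma)^T,\qquad w=\nu(1,\gamma,0)^T.$$

Then $b,w\in V$, $\|b\|=1$ and $\|w-b\|\le\alpha$. For $R\ge2$ take $x_0=0$ and

$$\Omega_R=[-R,R]\times[-1,1]\times[-1/R,1/R].$$

By Lemma 4.1 this problem is in $\mathcal L$.

Let $\hat f=\frac12\|\hat F\|^2$ and $\Pi=\{x:(x)_2\le0,\ (x)_3=0\}$. For $x\in\Pi$, (4.2) gives

$$\|\hat F(x)\|\ge\frac{\lambda\gamma\,(x)_1}{\|a\|}.$$

Here $\lambda\gamma/\|a\|\ge\kappa h/360>5/2$. So a point of $\Pi$ with $\|\hat F\|\le1$ has $(x)_1<2/5$. Near such a point $F=\hat F$ and, by (4.2), $\|F\|>1/2$.

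The point $\bar b=\nu(1,-\gamma,0)^T$ lies in $\Pi$, and therefore $\|\hat F(\bar b)\|>1$. Moreover,

$$(5.2)\qquad\partial_1\hat f(\bar b)=e_1^TA^2(\bar b-b)=2\gamma^2\nu(\lambda^2-1)/\|a\|^2\ne0.$$

Run the method first with an infinite radius. We claim that for each fixed $k$, as $R\to\infty$, the iterate $x_k\in\operatorname{int}(\Omega_R)$ converges to a point $\xi_k$ with

$$(5.3)\qquad\xi_k\in\Pi,\qquad\|\hat F(\xi_k)\|\le1,\qquad\partial_1\hat f(\xi_k)\ne0.$$

This holds for $k=0$, since $\nabla\hat f(0)=-b$. Suppose it holds for $k$. For large $R$ the model at $x_k$ is $\hat f$, and $\eta_k=0$ forces $x_k+p_k=b$. Only the third component of $b$ violates its bounds, so $\bar x_k\to\bar b$.

Since $v_1/R\to1$ and $v_2,v_3\le2$, we have $d_k/R\to-\partial_1\hat f(\xi_k)e_1$. The minimizer $x_k+\tau_kd_k$ of $\hat f$ along $d_k$ therefore has $\tau_k\to0$. It is strictly feasible for large $R$, because $\tau_k|\partial_i\hat f(x_k)|<1$ for all $i$. So it equals $x_k^c$, and it converges to the minimizer $\xi_k^c$ of $\hat f$ on the line $\xi_k+\mathbb Re_1$. Thus

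$$\xi_k^c\in\Pi,\qquad\partial_1\hat f(\xi_k^c)=0,\qquad\hat f(\xi_k^c)<\hat f(\xi_k)<\hat f(\bar b).$$

For large $R$, then, $\bar x_k$ fails the model decrease test. The quadratic equation

$$\hat f\big((1-t)\xi_k^c+t\bar b\big)=\hat f(\xi_k)-\beta_1\big(\hat f(\xi_k)-\hat f(\xi_k^c)\big)$$

has exactly one root $t\in(0,1)$, and this root is simple. Hence the trial point converges to $\xi_{k+1}=(1-t)\xi_k^c+t\bar b$.

This limit lies in $\Pi$ and has $\hat f(\xi_{k+1})<\hat f(\xi_k)$. By (5.2), $\partial_1\hat f(\xi_{k+1})=t\,\partial_1\hat f(\bar b)\ne0$. So (5.3) holds for $k+1$. For large $R$ the trial point is strictly feasible and $f=\hat f$ there, so it is accepted. The claim is proved, and we may fix $R$ so that $\|F_k\|>1/2$ for $k\le K$.

Finally, replace $F(x)$ by $F(x/s)$ and $\Omega_R$ by $s\Omega_R$, with $s>0$. This preserves $\kappa$ and $h$. All bounds are finite, so each $v_i$ is multiplied by $s$, and so are all the points constructed above. The norms $\|G_kp\|$ of the Newton and Cauchy steps are multiplied by $s$ if $G_k=I$, and by $\sqrt s$ if $G_k=D_k$. For small $s$ they are below $\Delta_{\min}$ for all $k\le K$. The actual run then coincides with the one analysed. □

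**Subspace and full-space trust-regions.** On the problems (4.1), GMRES with restart length at least three terminates within three iterations, by Lemma 4.1. So both unpreconditioned implementations in [4, §5] use a bounded number of operations per trial point. By Theorem 4.1, they need $\Omega(\min\{n,\kappa h\})$ trial points to halve the residual. So does any other implementation with a bounded number of operations per trial point, however it chooses its subspaces and treats the bounds.

The full-space elliptical method behaves differently on the same problems. Choose $\Omega=\mathbb R^m\times[-\delta,\delta]^{n-m}$ in (4.3). Let $G_0=D_0$, $\bar\Delta_0=2$ and $\beta_2\le3/4$, and solve the trust-region problem in all of $\mathbb R^n$, as in [3].

Since $\|D_0w\|=\|w\|<2$ and $\ell_0(w)\le\alpha$, the solution $p$ has $\ell_0(p)\le\alpha$. Its last $n-m$ components have norm at most $2\sqrt\delta$, and only these are moved back into range. The trial point $x$ therefore satisfies

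$$\ell_0(x)\le\alpha+\lambda(2\sqrt\delta+\sqrt n\,\delta).$$

For small $\delta$, chosen independently of $V$, this is at most $1/4$. Then (2.2) gives $\|F(x)\|\le\frac12\|F_0\|$, and $x$ is accepted. On these problems, one full-space elliptical step achieves what takes $\Omega(\min\{n,\kappa h\})$ products and Newton solves.
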